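# Phantom waves in the observer-based predictor for a SIR model with delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the SIR predictor of Mondié and Castaños, tuned to be locally stable, can keep forecasting outbreaks after the epidemic is over. It can. For a constant transmission rate and a sufficiently small prevalence past herd immunity, all stabilizing gains near any point of the oscillatory stability boundary admit unbounded forecasts. For low gains with weakly damped roots $-\delta\pm j\omega$ (in units of the delay, $0<\delta\le\omega^3$), we find the asymptotically exact threshold $\delta\sim 2\omega^6/(9\sqrt3\,\pi)$. Above it, the predictor converges globally. Below it, any given Lipschitz initial guess produces infinitely many false waves if the prevalence is small enough. This threshold holds past herd immunity for every control that is inactive at low predicted prevalence.

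## 1 Introduction

Epidemics come to an end, but the algorithms that monitor them keep running. A forecast that drives public-health measures should stop announcing outbreaks once the infection has died out. For a nonlinear estimator this is a question about large errors, and linearization does not answer it.

Forecasts are needed because reports arrive late and measures act late. Such delays can be compensated by a copy of the model that is corrected with a delayed output error [5, 14, 18]. Global results for nonlinear plants typically rest on global Lipschitz assumptions [5, 8]. For epidemics, Molnár *et al.* [12] treat the prediction error as a bounded disturbance. The closest work to ours is that of Mondié and Castaños [13], who built a SIR predictor with logarithmic output injection and combined it with the time-optimal law of Angulo *et al.* [1]. They select the gains by D-partition and certify local stability with a linear matrix inequality (LMI). Their error dynamics contain an exponential, and we know of no published study of its large solutions.

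Either answer to our question is conceivable. In Wright's equation, which also combines a delay with an exponential, local stability implies global stability [3]. In other feedback systems a stable equilibrium coexists with hidden oscillations [10].

We show that the predictor can sustain outbreaks of its own, which we call *phantom waves*. For a constant transmission rate, and late enough in the epidemic, they occur along the whole oscillatory boundary of the stability region. At the low-gain end of this boundary we determine the width of the affected band, including its constant. There, large errors behave like an impact oscillator. Each impact is a fast SIR outbreak inside the predictor, and the restitution law is the final-size relation of Kermack and McKendrick [9]. Because of the delay, a gentle impact increases the amplitude even though it reduces the speed.

We use a reduction in the spirit of Artstein [2], a shooting argument of Ważewski type [17], and a return map for near-tangential impacts. Such maps go back to Nordmark [15]; see [6] for recent work on weakly damped oscillators. Those oscillators are periodically forced, whereas here the energy comes from the delay.

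Section 2 sets up the problem, and Section 3 isolates the dominant mode of the error. Phantom waves are constructed in Section 4, and the low-gain threshold is established in Section 5. Section 6 discusses the consequences for tuning and feedback, and gives a remedy.

**Notation.** The imaginary unit is $j$. We write $w_1(t)=w(t-1)$ and $(n*w)(t)=\int_0^1n(\theta)w(t-\theta)\,d\theta$. A quasipolynomial is *Hurwitz* if all its roots have negative real parts. The corresponding linear retarded equation is then exponentially stable [7]. The positive constants $c$ and $C$ may change from line to line.

## 2 Problem statement

The model is
$$\dot S=-\beta(t-h_1)SI,\qquad \dot I=(\beta(t-h_1)S-\gamma)I,\qquad y(t)=I(t-h_2),$$
with $S,I>0$, $S+I\le1$ and $h=h_1+h_2>0$. The control $\beta$ is measurable, with $0<\beta_{\min}\le\beta\le\beta_{\max}$. The predictor of [13] estimates $(S,I)(t+h_1)$ by
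$$\dot{\hat S}=-\beta(t)\Big(\hat S\hat I-\alpha_2\ln\frac{y(t)}{\hat I(t-h)}\Big),\qquad
\dot{\hat I}=\Big(\beta(t)\hat S-\gamma+\beta(t)\alpha_1\ln\frac{y(t)}{\hat I(t-h)}\Big)\hat I. \tag{1}$$
An *initial guess* consists of a number $\hat S(0)$ and a positive continuous function $\hat I$ on $[-h,0]$.

Put $(S_0,I_0)=(S,I)(h_1)$ and $R_0=\beta_{\max}/\gamma$. We assume throughout that, for some constant $I_c>0$,
$$S_0<1/R_0,\qquad\text{and}\qquad \beta(t)=\beta_{\max}\ \text{ whenever }\hat I(t)<I_c. \tag{2}$$
Thus herd immunity has been reached, and no measures are taken while the forecast is low. If $\beta\equiv\beta_{\max}$, every epidemic satisfies (2) after a shift of the time origin, with $I_0$ as small as desired.

We take the delay as the unit of time. Let
$$\bar\eta=\beta_{\max}h,\quad \Gamma=\gamma h,\quad a=\alpha_1\bar\eta,\quad b=\alpha_2\bar\eta^2,\quad \varrho=\beta_{\min}/\beta_{\max},$$
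$$m(t)=\beta(ht)/\beta_{\max},\qquad (s,i)(t)=\bar\eta\,(S,I)(ht+h_1),\qquad (u,k)(t)=\bar\eta\,(\hat S,\hat I)(ht).$$
The errors are $w=\ln(k/i)$ and $v=u-s$. With $L=-\ln i$ and $\xi=u-aw_1$, we have $k=e^{w-L}$ and
$$\dot u=-m(uk+bw_1),\qquad \frac{d}{dt}\ln k=m\xi-\Gamma,\qquad \dot w=m(\xi-s),\qquad \dot L=\Gamma-ms. \tag{3}$$
Since $|u|$ grows at a rate of at most $|bw_1|$, the method of steps shows that solutions exist for all $t\ge0$. By (2), $0<\Gamma-s(0)\le\dot L\le\Gamma$ for $t\ge0$, so $L$ increases at a linear rate. Where $m=1$,
$$\dot w=v-aw_1,\qquad \dot v=-bw_1-f,\qquad f=uk-si. \tag{4}$$
We say that the predictor *converges* if $(w,v)\to0$ exponentially.

The characteristic function of the linear part of (4) is
$$p(z)=z^2+(az+b)e^{-z}.$$
Its stability region is bounded by the axis $b=0$ and by the *oscillatory boundary* [11, 13]
$$(a,b)=(\omega\sin\omega,\ \omega^2\cos\omega),\qquad 0<\omega<\pi/2. \tag{5}$$

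**Lemma 1.** *Let $p$ be Hurwitz. If $m\equiv1$, the zero error is locally exponentially stable. Moreover, there is $k_1>0$ such that the predictor converges whenever $m=1$ and $k\le k_1$ for all large $t$.*

*Proof.* Near zero, $f=i((v+s)e^w-s)$ is bounded by a multiple of $i(|v|+|w|)$. Since $i$ is integrable, Gronwall's inequality gives the first claim.

For the second, write $f=kv+s(k-i)$. The first term is a small linear perturbation and the second is bounded, so $(w,v)$ is bounded. Then $k=ie^w$ and $f$ decay exponentially, and so does $(w,v)$. ∎

Hence a locally stable predictor can fail only by forecasting a non-negligible prevalence at arbitrarily late times.

## 3 Reduced error dynamics

### 3.1 Parametrizing the gains

Let $\lambda=-\delta+j\omega$ with $0\le\delta<\omega<\pi/2$. The equation $p(\lambda)=0$ determines the real gains $a$ and $b$. Define
$$n(\theta)=-\frac{\operatorname{Im}(\lambda^2e^{\lambda\theta})}{\omega}
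=e^{-\delta\theta}\Big(2\delta\cos\omega\theta+\frac{\omega^2-\delta^2}{\omega}\sin\omega\theta\Big).$$
This function is nonnegative on $[0,1]$, and
$$n''+2\delta n'+|\lambda|^2n=0,\quad n(0)=2\delta,\quad n'(0)=|\lambda|^2-4\delta^2,\quad a=n(1),\quad b=n'(1)+2\delta n(1). \tag{6}$$
Integration by parts gives
$$p(z)=(z-\lambda)(z-\bar\lambda)\,q(z),\qquad q(z)=1-\int_0^1n(\theta)e^{-z\theta}d\theta.$$
Let $\nu=\int_0^1n$. For $\delta=0$ we have $n(\theta)=\omega\sin\omega\theta$ and $\nu=1-\cos\omega<1$. Therefore $p$ is Hurwitz for small $\delta>0$.

### 3.2 The dominant mode

Define
$$Y=w-n*w,\qquad V=v-2\delta w-n'*w,\qquad Z=\frac{Y-j(V+\delta Y)/\omega}{q(\lambda)},$$
$$\mu=\lambda+ae^{-\lambda},\qquad \chi=\frac{j}{\omega q(\lambda)},\qquad
E(t)=\max_{0\le\theta\le1}\big|w(t-\theta)-\operatorname{Re}(e^{-\lambda\theta}Z(t))\big|.$$
Here $Z$ is the complex amplitude of the dominant mode, and $E$ measures the rest of the state.

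**Lemma 2.** *Suppose that $e^\delta\nu\le\nu_0<1$. There are $C,\sigma>0$, depending only on $\nu_0$, such that $|v-\operatorname{Re}(\mu Z)|\le C\omega E$ and, if $m=1$ on $[t_0,t]$,*
$$\dot Z=\lambda Z+\chi f,\qquad
E(t)\le Ce^{-\sigma(t-t_0)}E(t_0)+\frac C\omega\int_{t_0}^te^{-\sigma(t-\tau)}|f(\tau)|\,d\tau. \tag{7}$$

*Proof.* We have $\frac{d}{dt}(n*w)=n(0)w-n(1)w_1+n'*w$, and likewise for $n'$. Hence (4) and (6) give
$$\dot Y=V,\qquad \dot V=-2\delta V-|\lambda|^2Y-f.$$
This is the equation for $Z$.

For $Z_0\in\mathbb C$, call the state $w(t-\theta)=\operatorname{Re}(e^{-\lambda\theta}Z_0)$, $v(t)=\operatorname{Re}(\mu Z_0)$ a *pure mode*. It generates an exponential solution of the unforced system, and it has $Z=Z_0$ and $E=0$. Subtracting from any state the pure mode with the same $Z$ leaves a state with $Y=V=0$. The identity $V=0$ gives the bound on $v$.

If $f=0$, the remainder satisfies $w=n*w$ at all later times, so $E(t)\le\nu^{\lfloor t-t_0\rfloor}E(t_0)$. Finally, $E$ is a seminorm of the state, and the state with zero history and $v=1$ has $E\le e^\delta|\chi|\le C/\omega$. Variation of constants gives (7). ∎

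On the boundary (5),
$$\operatorname{Re}\chi=\frac{\omega-\sin\omega\cos\omega}{2\omega|q(\lambda)|^2}>0,\qquad \operatorname{Re}\mu=a\cos\omega>0,\qquad \operatorname{Re}\lambda^2<0. \tag{8}$$
These signs explain the phenomenon. The term $uk$ matters only when $w$ comes close to the level $L$. If this happens at a crest, where $Z$ is real and positive, then $u>0$, and the impulse $\chi f$ increases $|Z|$.

## 4 Phantom waves near the stability boundary

**Theorem 1.** *Every point of the curve (5) has a neighborhood $U$ with the following property. Let $(a,b)\in U$ make $p$ Hurwitz, let $\beta\equiv\beta_{\max}$ and $S_0<1/R_0$, and let $I_0$ be sufficiently small. Then there is an initial guess, with $\hat S(0)=S_0$ and $\hat I(t)<I(t+h_1)$ on $[-h,0]$, for which*
$$\limsup_{t\to\infty}\hat I(t)=\infty.$$

*Proof.* Let $\omega_0$ be the parameter of the boundary point. For stabilizing gains in a small $U$, $p$ has a root $\lambda=-\delta+j\omega$ close to $j\omega_0$, with $\delta>0$. In this proof, $c$ and $C$ depend only on $\omega_0$. By (8), there is $\varphi_0>0$ such that
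$$\operatorname{Re}(\chi e^{-j\varphi})\ge c,\qquad \operatorname{Re}(\mu e^{j\varphi})\ge c,\qquad \operatorname{Re}(\lambda^2e^{j\varphi})\le-c\qquad\text{for }|\varphi|\le\varphi_0. \tag{9}$$
Conditions on angles are understood modulo $2\pi$. We choose first a small $\kappa>0$, then $U$ so that $\delta\ll\kappa$, and finally $I_0$ so that $L(0)$ is large.

Write $Z=LAe^{j\varphi}$ with $A>0$. Put $F=|f|/L$ and $r(t)=\int_0^te^{-\sigma(t-\tau)}F(\tau)\,d\tau$. By (7),
$$\dot A=-\Big(\delta+\frac{\dot L}{L}\Big)A+\frac fL\operatorname{Re}(\chi e^{-j\varphi}),\qquad
\dot\varphi=\omega+\frac f{LA}\operatorname{Im}(\chi e^{-j\varphi}).$$

Start from a pure mode with $A(0)=A_0\in[1-\kappa,1+\kappa]$. When $\delta=0$ we have $\operatorname{Re}(\mu e^{j\varphi})=(b/\omega)\sin(\omega-\varphi)$. We can therefore fix $\varphi(0)$ near $\omega_0-\pi$ so that $v(0)=0$. Since $\omega_0<\pi/2$, this choice also gives $w<0$ on $[-1,0]$, as the statement requires. Because $E(0)=0$ and $L$ increases, $E\le CLr$.

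*Step 1: estimates while $|A-1|\le\kappa$.* Assume for the moment that $r\le\sqrt\kappa$, so that $|u|\le CL$.

If $k<1/L$, then $F\le C/L$ and hence $\dot A\le-\delta/2$. If $k\ge1/L$, then $w\ge L-\ln L$, which forces $|\varphi|\le\varphi_0/2$. In that case (9) gives $u\ge cL$ and $f>0$. In both cases,
$$cF-2\delta\le\dot A\le CF-\delta/2. \tag{10}$$
Multiplying the left inequality by $e^{-\sigma(t-\tau)}$ and integrating by parts, we obtain
$$r(t)\le C\Big(A(t)-\min_{[0,t]}A+\delta\Big)\le C\kappa. \tag{11}$$
As $C\kappa<\sqrt\kappa$, the assumption on $r$ cannot fail first. Thus (10) and (11) hold on every interval $[0,t]$ on which $|A-1|\le\kappa$.

*Step 2: the lower level.* Suppose that $A=1-\kappa$ at the end of such an interval. Then (11) gives $r\le C\delta$, so $w\le(1-\kappa+C\delta)L<L-\ln L$. Hence $k<1/L$ and $\dot A<0$, and $A$ drops below $1-\kappa$.

*Step 3: the upper level.* Suppose instead that $A(t_1)=1+\kappa$ at the end of such an interval. We claim that $A$ exceeds $1+\kappa$ before it returns to $1$.

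Let $T=T_0+6\pi/\omega_0$, where $T_0$ is a large constant depending only on $\omega_0$. By (10), $A\ge1+3\kappa/4$ on $[t_1,t_1+T]$ for as long as $A\le1+\kappa$. If the claim fails, both bounds hold on the whole interval, and (10) gives
$$\int_{t_1}^{t_1+T}F\le C\delta T. \tag{12}$$
On $[t_1+T_0,t_1+T]$ we then have $E/L\le C\kappa e^{-\sigma T_0}+C\delta T\le\kappa/4$, and $\varphi-\omega t$ varies by at most $C\delta T$. So $|\varphi|\le\sqrt\kappa/2$ on a subinterval of length at least $c\sqrt\kappa$. There,
$$w/L\ge(1+3\kappa/4)(1-\kappa/8)-\kappa/4>1.$$
Hence $k\ge1$ and $F\ge c$ on this subinterval. This contradicts (12) for small $\delta$.

*Step 4: shooting.* Let $\Omega_+$ be the set of $A_0$ for which $A(t)>1+\kappa$ at some time $t$, with $A>1-\kappa$ on $[0,t]$. Let $\Omega_-$ be the set for which $A(t)<1-\kappa$ at some time $t$, with $A<1+\kappa$ on $[0,t]$. These sets are disjoint and relatively open. By Steps 2 and 3, each contains an endpoint of $[1-\kappa,1+\kappa]$, and together they contain every $A_0$ whose solution reaches one of the two levels. By connectedness, some $A_0$ gives $|A(t)-1|<\kappa$ for all $t\ge0$.

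*Step 5: this solution is unbounded.* Suppose that $k\le k_*$ for all $t$. Fix $\tau_0\le1$ with $\omega\tau_0\le\varphi_0/4$, and let $J=[t,t+\tau_0]$ with $t\ge1$.

If $k<1/L$ throughout $J$, then $\int_Jk\le1/L(t)$. Otherwise $|\varphi|\le\varphi_0/2$ somewhere in $J$. By (11), the integral of $F$ over any unit interval is at most $C\kappa$. Hence $|\varphi|\le\varphi_0$ and $u>0$ throughout $J$. Using Lemma 2, (9) and $p(\lambda)=0$, we find on $J$
$$\frac{d^2}{dt^2}\ln k=-uk-bw_1-a\dot w_1\le\operatorname{Re}(\lambda^2Z)+C\kappa L\le-cL.$$
Comparison with a Gaussian gives $\int_Jk\le Ck_*/\sqrt{L(t)}$.

Since $F\le Ck+si/L$, it follows in both cases that $\int_JF\to0$ as $t\to\infty$. The right inequality in (10) then gives $A\to-\infty$, a contradiction. ∎

The theorem gives one bad initial guess. We next show that, at low gains, phantom waves capture ordinary initial guesses, and we determine when this happens.

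## 5 Global stability at low gains

In this section $\omega$ is small and $0<\delta\le\omega^3$. The constants in $c$, $C$ and $\mathcal O(\cdot)$ depend only on $\varrho$ and, in Theorem 2, on $\vartheta$. The letter $K$ denotes constants that may depend on all the data except $I_0$ and $t$. The symbol $o(\cdot)$ and the phrase "$L$ large" refer to $L\to\infty$ with these data fixed.

Section 3 gives $n(\theta)=\omega^2\theta+\mathcal O(\omega^3)$ and $n'=\mathcal O(\omega^2)$. It also gives
$$a,b=\omega^2(1+\mathcal O(\omega)),\qquad \nu=\tfrac12\omega^2+\mathcal O(\omega^3),\qquad q(\lambda)=1-\tfrac12\omega^2+\mathcal O(\omega^3),$$
with $\operatorname{Im}q(\lambda)=\frac13\omega^3+\mathcal O(\omega^4)$. Therefore
$$\omega\chi=P+jQ,\qquad P=\tfrac13\omega^3+\mathcal O(\omega^4),\qquad Q=1+\tfrac12\omega^2+\mathcal O(\omega^3). \tag{13}$$

Fix $k_0>0$ with $k_0\le\min\{k_1,\delta\omega^{10}\}$ and $2k_0<\bar\eta I_c$. A *wave* is a maximal interval $(t_1,t_2)$ on which $k>k_0$. By (2), $m=1$ whenever $k\le2k_0$. Hence $\xi\ge\Gamma$ at the start of a wave and $\xi\le\Gamma$ at its end.

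### 5.1 An a priori bound

We measure the size of the state by
$$W(t)=\max\Big\{\max_{[t-1,t]}|w|,\ |u(t)|/\omega\Big\}.$$
By the definitions and Lemma 2, $|Z|+E\le CW+K$ and $W\le C(|Z|+E)+K$.

**Lemma 3.** *Every wave ends. If $k(t_0)\le k_0$ and $L(t_0)$ is large, then $W(t)\le C(W(t_0)+L(t))+K$ for $t\ge t_0$.*

*Proof.* In an endless wave, $w\ge L+\ln k_0\to\infty$. By (3), $u$ becomes and stays negative. Then $\frac{d}{dt}\ln k\le-\Gamma$, a contradiction.

On an interval $[t',t]$ free of waves, $|f|\le k_0\omega M+K$, where $M=\max_{[t',t]}W$. Lemma 2 and the choice of $k_0$ give
$$\begin{aligned}|Z(t)-e^{\lambda(t-t')}Z(t')|&\le C\omega^{10}M+K,\\ E(t)&\le Ce^{-\sigma(t-t')}E(t')+C\omega^{10}M+K.\end{aligned} \tag{14}$$
In particular, $M\le CW(t')+K$.

Now fix $t$, put $N=2+\max_{[t_0,t]}W$, and follow a wave starting at $t_1\ge t_0$, at most up to time $t$. During the wave $w>0$, so $w_1>0$ after time $t_1+1$. We make three estimates.

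First, (3) gives $u\le\max\{u(t_1),0\}+bN$.

Second, the function $G=k+u+N\ge k$ satisfies
$$\dot G=-(maw_1+\Gamma)k-mbw_1.$$
This is at most $aNG+bN$ until time $t_1+1$, and negative afterwards. Hence $\ln k\le aN+\ln(4N)$, and so $0<w\le L+aN+\ln(4N)$.

Third,
$$\frac d{dt}\Big(u-\frac ba\ln k\Big)=-mu\Big(k+\frac ba\Big)+\frac{b\Gamma}a,$$
which is positive when $u\le0$. Since $u(t_1)\ge-aN$, the bound on $\ln k$ gives $u\ge-C\omega^2N-K\ln N$.

At the end $t_2$ of the wave we also have $u\le aN+\Gamma$ and $w=L+\ln k_0$. Since $|\dot w|\le C\omega N+K$ on $[t_0,t]$,
$$W(t_2)\le W(t_0)+L(t)+C\omega N+K\ln N.$$
Each maximal wave-free interval starts at $t_0$, at the end of a wave, or at a limit of such ends. Combining the bounds outside and inside the waves therefore yields
$$N\le C(W(t_0)+L(t))+C\omega N+K\ln N.$$
For small $\omega$ the last two terms can be absorbed, at the cost of a constant $K$. ∎

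In the next two lemmas we assume that $k(t_0)\le k_0$, that $L(t_0)$ is large, and that for all $t\ge t_0$
$$W(t)\le CL(t),\qquad |\dot w|\le C\omega L(t)\ \text{ a.e. on }[t-1,t]. \tag{15}$$
Whenever $w\ge L/2$, these bounds give $w_1\ge L/3$, and hence
$$\dot\xi=-muk-mbw_1-a\dot w_1\le-muk-c\omega^2L. \tag{16}$$

### 5.2 The impact law

Let $g(x)=x-\ln x$. For $x\ge0$, define $\psi(x)\in[0,1)$ by the final-size relation
$$g(1-\psi(x))=g(1+x).$$
The function $\psi$ is increasing. Also $\psi(x)<x$ for $x>0$, because $g(1-x)>g(1+x)$ on $(0,1)$. Together with a Taylor expansion, this gives
$$\psi(x)=x-\tfrac23x^2+\mathcal O(x^3)\quad(x\to0),\qquad x-\psi(x)\ge c\min\{x,x^2\}. \tag{17}$$

**Lemma 4.** *Let $(t_1,t_2)$ be a wave with $t_1\ge t_0$, and put $\ell=aw(t_1-1)$. Then $\ell=\omega^2L(1+\mathcal O(\omega))$, $t_2-t_1\le L^{-1/4}$, and $u\ge L/K$ throughout the wave. Moreover,*
$$u(t_2)=\ell-\ell\,\psi(\xi(t_1)/\ell)+o(L),\qquad \max k\ge\ell\,\big(g(1+\xi(t_1)/\ell)-1\big)-o(L),$$
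$$Z(t_2)=Z(t_1)+\chi\,(u(t_1)-u(t_2))+o(L).$$

*Proof.* The estimate of $\ell$ follows from $w(t_1)=L+\ln k_0$ and (15). Since $1\le u(t_1)/\ell\le C/\omega$, there is $\varepsilon\in(0,1)$, independent of the wave, with $g(\varepsilon)>g(u(t_1)/\ell)+1$.

Consider the part of the wave in $[t_1,t_1+L^{-1/4}]$, for as long as $u\ge\varepsilon\ell$. There $w_1>0$, so $\frac{d}{dt}\ln u\le-\varrho k$ and $\int k\le K$. The function $H=g(u/\ell)+k/\ell$ satisfies
$$\ell\dot H=mk(\ell-aw_1)-\Gamma k-mbw_1(1-\ell/u).$$
Since $|\ell-aw_1|\le KL^{3/4}$, the total change of $H$ is $o(1)$. Consequently $u$ never reaches $\varepsilon\ell$, and $k\le KL$.

Suppose the wave covers all of $[t_1,t_1+L^{-1/4}]$. By (16), $\dot\xi\le-c\omega^2L$ there. Depending on the sign of $\xi$ at the midpoint, either $\xi\ge L^{3/4}/K$ on the first quarter of the interval, or $\xi\le-L^{3/4}/K$ on the last. In either case $\ln k$ changes by at least $L^{1/2}/K$. This is incompatible with $k_0\le k\le KL$.

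Thus the wave ends earlier, and $H$ is constant up to $o(1)$ on all of it. At both ends $k=k_0$, while $u(t_1)=\ell+\xi(t_1)$ and $u(t_2)\le\ell+o(L)$. Uniform continuity of the inverse branches of $g$ on compact sets gives the formula for $u(t_2)$. Evaluating $H$ at a time where $\xi=\Gamma$ gives the bound on $\max k$.

Finally, across the wave the history of $w$ changes by $o(L)$, by (15), and $s$ remains bounded. The formula for $Z$ follows from its definition. ∎

Call $t'\ge t_0$ an *exit* if $k(t')=k_0$, $\xi(t')\le\Gamma$ and $|u(t')|\le2\omega^2L$. By Lemma 4, every wave ends at an exit. The definition of $Z$ shows that
$$Z(t')=L(t')(1+\mathcal O(\omega))\qquad\text{at every exit.} \tag{18}$$
As before, write $A=|Z|/L$.

**Lemma 5.** *No wave starts within time $c/\omega$ after an exit $t'$. If $(t_1,t_2)$ is the next wave, then $\omega(t_1-t')\ge2\pi-\mathcal O(\sqrt\omega)$. With*
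$$x=\frac{\xi(t_1)}{L},\qquad x_o=\frac\ell L\,\psi\Big(\frac{xL}\ell\Big),\qquad d=x+x_o,$$
*we have*
$$\begin{aligned}\omega^2A(t_1)^2&=\omega^2+(x+\delta)^2+\mathcal O(\omega^{11}),\\ \omega^2A(t_2)^2&=(\omega+Pd)^2+(Qd-x-\delta)^2+\mathcal O(\omega^{11}).\end{aligned} \tag{19}$$

*Proof.* After $t'$, as long as $w\ge L/2$ and $k\le2k_0$, (16) gives $\dot\xi<0$. Hence $\xi<\Gamma$ and $k$ decreases. No wave can therefore start before $w$ has fallen to $L/2$, which takes time at least $c/\omega$ by (15).

By (14), $E(t_1)=\mathcal O(\omega^{10})L$. Hence, at $t_1$,
$$\operatorname{Re}Z=L+\mathcal O(\omega^{10})L,\qquad \operatorname{Re}(\lambda Z)=\xi+\mathcal O(\omega^{10})L.$$
The first relation, together with (14), (18) and $L(t_1)\ge L(t')$, gives $\cos\omega(t_1-t')\ge1-\mathcal O(\omega)$. As $\omega(t_1-t')\ge c$, the bound on $t_1-t'$ follows.

The two relations give $\omega Z(t_1)/L=\omega-j(x+\delta)+\mathcal O(\omega^{10})$. By Lemma 4, the wave adds $(P+jQ)d+o(1)$ to this quantity. Since $0\le d\le2x\le C\omega$, taking squared moduli proves (19). ∎

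### 5.3 The threshold

**Theorem 2.** *Let*
$$\vartheta_*=\frac{2}{9\sqrt3\,\pi}\approx0.0408.$$
*For every positive $\vartheta\ne\vartheta_*$ there is $\omega_1>0$, depending only on $\vartheta$ and $\varrho$, such that the following holds for $0<\omega<\omega_1$ and for every epidemic and control satisfying (2).*

*(i) If $\vartheta>\vartheta_*$ and $\vartheta\omega^6\le\delta\le\omega^3$, the predictor converges from every initial guess.*

*(ii) If $\vartheta<\vartheta_*$ and $0<\delta\le\vartheta\omega^6$, then $p$ is Hurwitz, but for every Lipschitz initial guess there is $I_*>0$ such that the predictor has infinitely many waves whenever $I_0<I_*$. In the original time scale, consecutive waves are $(2\pi+\mathcal O(\sqrt\omega))h/\omega$ apart. The peaks of $\hat I$ grow at least linearly in time.*

*Proof.* (i) By Lemma 3 and (3), we can choose a late $t_0$ with $k(t_0)\le k_0$ from which (15) holds. Consider a wave preceded by an exit. Subtracting the two lines of (19) and using (13), we get
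$$\begin{aligned}\omega^2\big(A(t_2)^2-A(t_1)^2\big)&=d\,\big[2\omega P+P^2d+Q(Qd-2x-2\delta)\big]+\mathcal O(\omega^{11})\\
&\le d\,\big[\tfrac23\omega^4+C\omega^5+C\omega^2x-(x-x_o)\big]+\mathcal O(\omega^{11}).\end{aligned}$$

Put $x=\zeta\omega^3$. By (17), $x-x_o\ge c\min\{\zeta\omega^3,\zeta^2\omega^4\}$. So there is a constant $\zeta_0$ such that, for small $\omega$, the last bracket is negative whenever $\zeta\ge\zeta_0$. For $\zeta\le\zeta_0$,
$$x-x_o=\tfrac23\zeta^2\omega^4+\mathcal O(\omega^5),\qquad d=2\zeta\omega^3+\mathcal O(\omega^4), \tag{20}$$
and the upper bound equals $\frac43(\zeta-\zeta^3)\omega^7+\mathcal O(\omega^8)$. The maximum of $\frac43(\zeta-\zeta^3)$ over $\zeta\ge0$ is $4\pi\vartheta_*$, attained at $\zeta=1/\sqrt3$. Thus the wave increases $A^2$ by at most
$$4\pi\vartheta_*\omega^5+\mathcal O(\omega^6).$$

Between an exit $t'$ and the next wave, (14), (18) and Lemma 5 give
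$$A(t_1)^2\le e^{-2\delta(t_1-t')}A(t')^2+\mathcal O(\omega^{10})\le A(t')^2-\big(4\pi-\mathcal O(\sqrt\omega)\big)\vartheta\omega^5.$$
Hence $A^2$ loses at least $2\pi(\vartheta-\vartheta_*)\omega^5$ from the end of one wave to the end of the next. There are therefore only finitely many waves after $t_0$, and Lemma 1 gives convergence.

(ii) The quasipolynomial is Hurwitz by Section 3.1. Decrease $k_0$ so that $k_0<k(0)$, and take $L(0)$ large. On $[-1,0]$ we have $|w-L(0)|\le K$ and $|\dot w|\le K$. For $0\le t\le L^{-1/2}$, (3) gives $|u|\le K(1+Lt)$ and $\frac{d}{dt}\ln k\le-\varrho aL/2$.

So $k$ falls to $k_0$ at a time $t_0\le K/L$, with $|u(t_0)|\le K$ and $|w-L|\le K$ on $[t_0-1,t_0]$. This time is an exit, and Lemma 3 gives (15). At $t_0$ we have $Y=(1-\nu)L+o(L)$ and $V=-aL+o(L)$, whence
$$A(t_0)^2=1+\omega^2+\mathcal O(\omega^3).$$

Fix $\vartheta'\in(\vartheta,\vartheta_*)$. We show that every exit $t'$ satisfying
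$$A(t')^2\ge1+\tfrac13\omega^4+4\pi\vartheta'\omega^5 \tag{21}$$
is followed by a wave whose end also satisfies (21). The exit $t_0$ starts the induction.

By (18), $e^{\lambda T}Z(t')$ is real and positive for some $T=(2\pi+\mathcal O(\omega))/\omega$. On $[t',t'+T]$, as long as no wave has started, (14) and (21) give
$$A^2\ge1+\tfrac13\omega^4+c\omega^5. \tag{22}$$
If no wave started in this interval, then (14) would give $w>L$, that is $k>1$, at its end. So a wave $(t_1,t_2)$ starts by time $t'+T$.

By (19) and (22), this wave has $x\ge\omega^3/\sqrt3$. For fixed $\ell/L$, both $x_o$ and $d$ increase with $x$. Hence (20), evaluated at $\zeta=1/\sqrt3$, provides lower bounds for them. Since $Q\ge1$, (19) yields
$$\omega^2A(t_2)^2\ge\omega^2+2\omega Pd+(x_o-\delta)^2-\mathcal O(\omega^{11})
\ge\omega^2+\tfrac13\omega^6+4\pi\vartheta_*\omega^7-\mathcal O(\omega^8).$$
This proves (21) at $t_2$.

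The spacing of the waves follows from $t_1-t'\le T$ and Lemmas 4 and 5. Finally, $\xi(t_1)/\ell\ge c\omega$, so Lemma 4 gives $\max k\ge c\omega^4L$, and $L$ grows linearly. ∎

In this range, (6) gives $a=\omega\sin\omega+2\delta(1+\mathcal O(\omega^2))$ and $b=\omega^2\cos\omega+\mathcal O(\delta\omega^2)$. Measured in the direction of $a$, the band of phantom waves along the boundary (5) therefore has width asymptotic to $4b^3/(9\sqrt3\,\pi)$ as $b\to0$.

## 6 On the effect of tuning, feedback and saturation

The tuning criterion of [13, Section 4] fixes a prevalence bound $\bar I>0$ and requires three quasipolynomials to be Hurwitz. With $\iota=\bar\eta\bar I$, these are $p$,
$$p_2(z)=z^2+\iota z+((z+\iota)a+b)e^{-z},\qquad p_3(z)=p_2(z)+\bar\eta\iota.$$
As $a,b\to0^+$, any roots of $p_2$ and $p_3$ in the closed right half-plane stay bounded, so they approach roots of $z^2+\iota z$ and $z^2+\iota z+\bar\eta\iota$, respectively. The only candidate is the simple root of $p_2$ near zero. It is real and asymptotic to $-(\iota a+b)/\iota<0$. Thus, for any fixed $\bar I$ and small enough $\omega$, the gains of Theorem 2(ii) pass this criterion.

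Next, let $R_0>1$ and close the loop with the time-optimal law of [1]. This law sets $\beta^\star(S,I)=\beta_{\max}$ if $S\le1/R_0$ or $I<\Phi(S)$, and imposes the lockdown $\beta_{\min}$ otherwise. Here $I_{\max}$ is the hospital capacity, $R_c=\beta_{\min}/\gamma$, $S^\star=\min\{1/R_c,1\}$, and
$$\Phi(S)=\begin{cases}I_{\max},&S\le S^\star,\\ I_{\max}+R_c^{-1}\ln(S/S^\star)-(S-S^\star),&S^\star\le S\le1.\end{cases}$$
The law is defined only for $S\le1$, so we apply $\beta=\beta^\star(\min\{\hat S,1\},\hat I)$. Solutions are understood in the sense of Filippov.

**Proposition 1.** *Suppose that $\Phi(1)>0$ and $S_0<1/R_0$. In the setting of Theorem 2(i), $\beta=\beta_{\max}$ from some time on. In the setting of Theorem 2(ii), with $I_0$ sufficiently small, there are infinitely many lockdowns, and their total duration is infinite.*

*Proof.* Since $\Phi\ge\Phi(1)$, condition (2) holds with $I_c=\Phi(1)$. The first claim follows from $\hat I\to0$.

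For the second, Lemma 4 gives $\hat S>1$ throughout each wave after $t_0$. There, $\beta=\beta_{\min}$ whenever $k>\bar\eta I_{\max}$. The variable $k$ climbs from this level to $c\omega^4L$ at a logarithmic rate of at most $CL$, which takes time at least $1/(KL)$. At the $N$th wave, $L\le L(0)+KN$, so these durations have a divergent sum. ∎

For the Mexico City data used in [13], $R_c=1.1$ and $I_{\max}=12.63\times10^{-3}$. These give $\Phi(1)\approx8.4\times10^{-3}>0$.

For a constant transmission rate, phantom waves can be removed by saturation, a standard device in high-gain observer design [4, 16].

**Proposition 2.** *Replace the product $\hat S\hat I$ in the first equation of (1) by its projection onto $[-1/4,1/4]$. If $\beta\equiv\beta_{\max}$ and $p$ is Hurwitz, the modified predictor converges from every initial guess.*

*Proof.* The errors satisfy (4) with a modified forcing $f$ that is bounded and obeys $|f|\le|u|k+si$. Hence $(w,v)$ is bounded. Then $k=ie^w$ and $f$ decay exponentially, and so does $(w,v)$. ∎

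Since $SI\le1/4$ for every physical state, the modification has no effect while the forecast is physically meaningful.

## 7 Conclusions

Local stability of the SIR predictor does not imply global convergence. For a constant transmission rate, the implication fails near every point of the oscillatory stability boundary. For low gains and weak damping, the transition occurs at $\delta\sim2\omega^6/(9\sqrt3\,\pi)$, where the damping over one oscillation balances the largest gain that a phantom wave can supply.

These results do not contradict the LMI theorem of [13], which is local, and they do not concern the gains simulated there, which lie far from the boundary. Our constructions need a very small prevalence, for which we give no practical bound. We leave open the width of the band away from low gains, and whether gains that satisfy the LMI can produce phantom waves.
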